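\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{#1:}}
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}
\title{Exact maximin tests and threshold-free inference for the extreme value index}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider inference on a real extreme value index from the largest observations of a sample whose tail is not assumed to be generalized Pareto. We prove that, for every pair of real indices, the location and scale invariant generalized Pareto likelihood ratio is monotone under convex transformations of the data. This ratio therefore gives the exact maximin test between two nonparametric classes defined by bounds on the von Mises function, for every sample size and every number of extremes. It is also dominated by a martingale indexed by the number of extremes. This yields a test, in particular against the Weibull domain, which keeps its level when the threshold is chosen from the data and whose detection boundary has the optimal constant. We also obtain confidence intervals that have a finite sample guarantee and are asymptotically efficient for every real index.

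\bigskip\noindent
\emph{\textbf{Keywords:}} Extreme value index; Maximin test; Convex transform order; Martingale; Functional Hill process
\end{abstract}

\section{Introduction}\label{sec1}

Let $X_1,X_2,\dots$ be independent and identically distributed (iid) positive random variables. Suppose that $Y_i=\log X_i$ has a continuous distribution function $G$, with upper endpoint $y_0\le\infty$, and let $Y_{1,n}<\dots<Y_{n,n}$ be the order statistics. For $1\le k<n$, the functional Hill process of D\`eme et al.\ (2012) is
\begin{equation}\label{hill}
T_n(f)=\sum_{j=1}^k f(j)\,(Y_{n-j+1,n}-Y_{n-j,n}).
\end{equation}
Observing it for all $f$ amounts to observing the vector $x$ of excesses
\[
x_j=Y_{n-j+1,n}-Y_{n-k,n},\qquad 1\le j\le k .
\]
The logarithm plays no further role, and our results apply to any real sample $Y_1,\dots,Y_n$.

Fall, Lo, Adekpedjou and Ndiaye (2013) studied (\ref{hill}) when $y_0-G^{-1}(1-u)$ is exactly a power of $u$, using $k$ as the time in a supermartingale argument. They proposed a test for the Weibull domain in which $Y_{n,n}$ replaces $y_0$, and left open its behaviour when the power law is perturbed. Any such test meets three difficulties. The location and scale are unknown, the limiting model is only an approximation, and in practice $k$ is chosen after looking at the data. We treat all three in finite samples.

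For $\gamma\in\R$ put $V_\gamma(t)=\int_0^te^{\gamma s}ds$. If $E$ is unit exponential, then $V_\gamma(E)$ has the generalized Pareto density
\[
g_\gamma(u)=(1+\gamma u)^{-1-1/\gamma}\,I\{u>0,\ 1+\gamma u>0\},\qquad g_0(u)=e^{-u}I\{u>0\}.
\]
A sample from $g_\gamma$ will be called the \emph{pure model}, with probability $P_\gamma$ and expectation $\E_\gamma$. We call $G$ \emph{smooth} if it has a positive, continuously differentiable density on $I_G=\{0<G<1\}$. Its von Mises function, or \emph{local index}, is then
\[
\gamma_G=\big((1-G)/G'\big)'.
\]
In the pure model $\gamma_G\equiv\gamma$. If $\gamma_G(y)\to\gamma$ as $y\uparrow y_0$, then $G$ belongs to the max-domain of attraction $D(\gamma)$; see de Haan and Ferreira (2006, Theorem 1.1.8). The Weibull, Gumbel and Fr\'echet domains correspond to $\gamma<0$, $\gamma=0$ and $\gamma>0$.

With $H=-\log(1-G)$ we have $(V_c\circ H)''=(c-\gamma_G)e^{cH}(H')^2$. Bounds on the local index therefore make sense for every continuous $G$. We say that $G$ has \emph{index at most $c$} on an interval $J\subset I_G$ if $V_c\circ H$ is convex on $J$, and \emph{index at least $c$} on $J$ if it is concave there. When $J=I_G$, these two classes are denoted by $\mathcal G^-(c)$ and $\mathcal G^+(c)$. They consist of the laws below and above $g_c$ in the convex transform order of van Zwet (1964).

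Our procedures are built from the integrated likelihood
\begin{equation}\label{mk}
m_k(\gamma)=m_k(\gamma;x)=\int_0^\infty s^{k-1}\prod_{j=1}^k g_\gamma(sx_j)\,ds .
\end{equation}
Put $\sigma(\gamma)=\max(1+\gamma,-\gamma)$. We prove the following, for all real indices.

\medskip\noindent
(1) Let $a<b$ and $2\le k<n$. Among all tests of a given level based on the $k+1$ largest observations, the one that rejects for large $m_k(a)/m_k(b)$ is \emph{exactly} maximin for $\mathcal G^+(b)$ against $\mathcal G^-(a)$. Thus the nonparametric problem is no harder than the parametric one.

\medskip\noindent
(2) A mixture of these ratios may be compared with $1/\alpha$ at all ranks $k$ at once without exceeding the level $\alpha$. The resulting test is consistent against every continuous law in $D(\gamma)$, $\gamma<b$. Its detection boundary is $\sigma(b)\sqrt{2\log\log k/k}$, and no invariant test with the same guarantee has a smaller constant.

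\medskip\noindent
(3) There is an interval which, for every smooth $G$ and all $2\le k<n$, meets the closed range of $\gamma_G$ above the threshold with probability at least $1-\alpha$. Under the von Mises condition alone, it has the efficient asymptotic length.

\medskip
Tests on the sign of the index have a long history; see Hasofer and Wang (1992), Falk (1995), Marohn (1998) and Neves et al.\ (2006). Outside the parametric model, their validity and optimality are asymptotic. The function (\ref{mk}) underlies the fixed-$k$ methods of M\"uller and Wang (2017) and Sasaki and Wang (2023), where $n\to\infty$ and least favourable distributions are found numerically. Nonasymptotic bounds with a data-driven $k$ were obtained for $\gamma>0$ by Carpentier and Kim (2015), Boucheron and Thomas (2015) and Lederer et al.\ (2025). Their optimality statements concern rates. Honest confidence sets under second order bias are studied in the preprint arXiv:2612.08077, and Belzile and Davison (2026) review the choice of the threshold. The variance $\sigma^2(\gamma)$ is the one found by Segers (2005) for the best generalized Pickands estimators. To our knowledge, no finite sample optimality theorem was available for a real index over nonparametric classes.

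The new ingredient is the monotonicity in Theorem \ref{th1}. The devices used with it are classical. Calibration of monotone statistics at the boundary of an ordered class is familiar from Barlow and Doksum (1972). For invariant likelihood ratio martingales see Lai (1976) and P\'erez-Ortiz et al.\ (2024). The method of mixtures is taken from Robbins (1970), and our lower bound follows the idea of Farrell (1964).

Section \ref{sec2} proves the comparison theorem, and Section \ref{sec3} derives the three results above. Section \ref{sec4} returns to the Weibull domain and to the statistic of Fall et al. Section \ref{sec5} discusses the scope of the results, and the Appendix contains the asymptotic computations.

\section{A martingale comparison tool}\label{sec2}

Let $\mathcal C_k=\{x\in\R^k:x_1>\dots>x_k>0\}$. For $x,y\in\mathcal C_k$, write
\[
x\preceq y\quad\text{if}\quad y_1/x_1\ge y_2/x_2\ge\dots\ge y_k/x_k .
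\]
A function on $\mathcal C_k$ is \emph{isotonic} if it is nondecreasing for $\preceq$, and \emph{antitonic} if it is nonincreasing. In either case it is scale invariant. Let $J_k=[Y_{n-k,n},Y_{n,n}]$, and let $\mathcal F_k$ be the $\sigma$-field generated by the normalized excesses $x/x_1$ at rank $k$. The excesses at rank $k$ are differences of those at rank $k+1$, so $(\mathcal F_k)$ is a filtration. Given $b\in\R$ and a probability measure $\pi$ on $(-\infty,b)$, put
\begin{equation}\label{Mk}
M_k=\int\frac{m_k(a)}{m_k(b)}\,\pi(da).
\end{equation}

\begin{theorem}\label{th1}
For every $k\ge1$ and all real $a<b$, the function $x\mapsto m_k(b;x)/m_k(a;x)$ is isotonic.
\end{theorem}

\begin{corollary}\label{cor1}
For every continuous $G$ and every $n\ge2$, there is a positive martingale $(\widetilde M_k)_{k<n}$ of mean one such that $M_k\le\widetilde M_k$ whenever $G$ has index at least $b$ on $J_k$. Consequently, for $0<\alpha<1$,
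\begin{equation}\label{ville}
P\big(\exists\,k<n:\ M_k\ge1/\alpha\text{ and $G$ has index at least $b$ on }J_k\big)\le\alpha .
\end{equation}
\end{corollary}

\noindent\textbf{Remark.} When one of $a,b$ is zero and the other exceeds $-1$, Theorem \ref{th1} can be deduced from the majorization results of Marshall et al.\ (1967). All our tests have mirror versions, with the same proofs, in which $\pi$ is carried by $(b,\infty)$ and ``at least'' and ``at most'' are exchanged.

\medskip
We first collect some elementary facts. Put
\[
e_j=H(Y_{n-j+1,n})-H(Y_{n-k,n}),\qquad x^{[c]}=(V_c(e_1),\dots,V_c(e_k)).
\]
The $H(Y_i)$ are unit exponential. Hence $(e_j)$ is independent of $Y_{n-k,n}$ and is distributed as the decreasing rearrangement of $k$ iid unit exponentials. The excesses of the pure sample $V_c(H(Y_i))$ are proportional to $x^{[c]}$. So a scale invariant function of $x^{[c]}$ has its $P_c$-distribution, whatever $G$ is.

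\begin{lemma}\label{lem1}
(a) The function $m_k$ is positive and continuous on $\R\times\mathcal C_k$, and is bounded in $\gamma$ for each $x$.

(b) On $\mathcal F_k$, the density of $P_a$ with respect to $P_b$ is $m_k(a)/m_k(b)$.

(c) If $G$ has index at most $c$ on $J_k$, then $x\preceq x^{[c]}$. If it has index at least $c$ on $J_k$, then $x^{[c]}\preceq x$. Moreover $x^{[a]}\preceq x^{[b]}$ for $a\le b$.
\end{lemma}

\pf{Proof}
For $\gamma\neq0$, the substitution $\theta=\gamma s$ gives
\begin{equation}\label{theta}
m_k(\gamma;x)=|\gamma|^{-k}\int_\Theta|\theta|^{k-1}e^{-(1+1/\gamma)S(\theta)}d\theta,
\qquad S(\theta)=\sum_{j=1}^k\log(1+\theta x_j),
\end{equation}
where $\Theta=(0,\infty)$ if $\gamma>0$ and $\Theta=(-1/x_1,0)$ if $\gamma<0$. In the first case the integrand is $O(\theta^{-1-k/\gamma})$ at infinity. In the second, its only possibly unbounded factor is $(1+\theta x_1)^{-1-1/\gamma}$, which is integrable. By homogeneity we may fix $x_1=1$, and continuity follows by dominated convergence. Near $\gamma=0$ one uses (\ref{mk}) and the bound $g_\gamma(u)\le(1+u/4)^{-2}$, valid for $|\gamma|\le1/2$.

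If $g_\gamma(sx_1)>0$ and $j\ge2$, then $sg_\gamma(sx_j)$ is at most $1/x_j$ for $\gamma\ge1$, and at most $1/(x_1-x_j)$ for $\gamma\le-1$. Since $\int g_\gamma(sx_1)ds=1/x_1$, this proves the boundedness in (a).

Writing $x=s\omega$ with $\omega_1=1$ shows that $(\omega_2,\dots,\omega_k)$ has density $k!\,m_k(\gamma;\omega)$ under $P_\gamma$. This gives (b).

Up to a factor independent of $j$, the ratio $x^{[c]}_j/x_j$ is the slope of the chord of $V_c\circ H$ between $Y_{n-k,n}$ and $Y_{n-j+1,n}$. This gives the first two claims in (c). The last holds because $V_b\circ V_a^{-1}$ is convex and vanishes at $0$.
\eop

\pf{Proof of Theorem \ref{th1}}
Products and pointwise limits of positive isotonic functions are isotonic. By Lemma \ref{lem1}(a), we may therefore assume that $a$ and $b$ lie in the same one of the intervals $(-\infty,-1)$, $(-1,0)$, $(0,\infty)$.

Let $\nu_\gamma$ be the probability measure on $\Theta$ whose density is proportional to the integrand in (\ref{theta}). Since $1/a>1/b$,
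\begin{equation}\label{mlr}
\frac{d\nu_b}{d\nu_a}(\theta)=\mathrm{const}\cdot e^{(1/a-1/b)S(\theta)}\quad\text{is increasing in }\theta .
\end{equation}
Define
\[
q_r(\theta)=\sum_{j=r}^k\frac{x_j}{1+\theta x_j},\qquad
\Sigma_r(\gamma)=\Big(1+\frac1\gamma\Big)\int\theta\,q_r(\theta)\,\nu_\gamma(d\theta).
\]
For $r\ge2$ the function $\theta q_r(\theta)$ is bounded on $\Theta$, and differentiation under the integral sign gives
\[
\Sigma_r(\gamma)=-\sum_{j\ge r}x_j\,\partial_{x_j}\log m_k(\gamma;x).
\]

Let $x\preceq y$. After rescaling $y$ we have $x_1=y_1$, so that $d_j=\log(y_j/x_j)$ satisfies $0=d_1\ge d_2\ge\dots\ge d_k$. The path $x_j(t)=x_j^{1-t}y_j^t$, $0\le t\le1$, stays in $\mathcal C_k$. Summation by parts gives
\[
\frac{d}{dt}\log\frac{m_k(b;x(t))}{m_k(a;x(t))}=\sum_{r=2}^k(d_{r-1}-d_r)\big(\Sigma_r(b)-\Sigma_r(a)\big),
\]
where $\Sigma_r$ is evaluated at $x(t)$. It remains to prove that $\Sigma_r(a)\le\Sigma_r(b)$ for $2\le r\le k$, at every point of $\mathcal C_k$.

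Suppose first that $b<-1$. Then $1+1/a>1+1/b>0$, and $-\theta q_r(\theta)$ is positive and decreasing on $\Theta$. By (\ref{mlr}), its $\nu_a$-mean is at least its $\nu_b$-mean. Hence $-\Sigma_r(a)\ge-\Sigma_r(b)$.

Suppose now that $a>-1$, and let $\gamma\in\{a,b\}$. The function $|\theta|^ke^{-(1+1/\gamma)S(\theta)}$ vanishes at both ends of $\Theta$. Integrating its derivative shows that $\Sigma_1(\gamma)=k$. Therefore
\begin{equation}\label{ratio}
\Sigma_r(\gamma)=k\,\frac{\Sigma_r(\gamma)}{\Sigma_1(\gamma)}=k\int\frac{q_r(\theta)}{q_1(\theta)}\,\widetilde\nu_\gamma(d\theta),
\end{equation}
where $\widetilde\nu_\gamma$ is the probability measure proportional to $|\theta|q_1(\theta)\nu_\gamma(d\theta)$. This weight does not depend on $\gamma$, so $d\widetilde\nu_b/d\widetilde\nu_a$ is still increasing. For $i<r\le j$ the ratio $(1+\theta x_i)/(1+\theta x_j)$ is increasing in $\theta$. Hence $q_r/(q_1-q_r)$ is increasing, and so is $q_r/q_1$. Now (\ref{ratio}) gives $\Sigma_r(a)\le\Sigma_r(b)$.
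\eop

\pf{Proof of Corollary \ref{cor1}}
Let $\widetilde M_k$ be the statistic (\ref{Mk}) computed from the pure sample $V_b(H(Y_i))$. By Lemma \ref{lem1}(b), it is the density process of $\int P_a\,\pi(da)$ with respect to $P_b$, in the invariant filtration of that sample. It is thus a positive martingale of mean one. Theorem \ref{th1} shows that $M_k$ is antitonic, and Lemma \ref{lem1}(c) gives the domination. The maximal inequality for positive supermartingales yields (\ref{ville}).
\eop

\section{Main Results}\label{sec3}

Fix $0<\alpha<1$. Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$. We first test the null hypothesis $\mathcal G^+(b)$ with a given $k$. The guaranteed power of a test $\psi$ against $\mathcal G^-(a)$ is
\[
\beta(\psi,a)=\inf_{G\in\mathcal G^-(a)}\E_G\,\psi ,
\]
a nonincreasing function of $a$. Let $\psi^*$ reject when $M_k$ exceeds a constant, with randomization at equality if needed, so that $\E_b\psi^*=\alpha$.

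\begin{theorem}\label{th2}
Let $2\le k<n$ and $b\in\R$, and let $\pi$ be any probability measure on $(-\infty,b)$.

(i) The test $\psi^*$ has size exactly $\alpha$ on $\mathcal G^+(b)$, and $\beta(\psi^*,a)=\E_a\psi^*$ for every $a$. More generally, for every continuous $G$,
\begin{align*}
\E\big[\psi^*\,I\{G\text{ has index at least $b$ on }J_k\}\big]&\le\alpha,\\
\E\big[(1-\psi^*)\,I\{G\text{ has index at most $a$ on }J_k\}\big]&\le1-\E_a\psi^* .
\end{align*}

(ii) Every test $\psi$ based on the $k+1$ largest observations and of level $\alpha$ on $\mathcal G^+(b)$ satisfies
\[
\int\beta(\psi,a)\,\pi(da)\le\int\beta(\psi^*,a)\,\pi(da).
\]
In particular, if $\pi$ is the point mass at $a$, then $\psi^*$ is maximin for $\mathcal G^+(b)$ against $\mathcal G^-(a)$.

(iii) If $k\to\infty$, $a,b\to\gamma\in\R$ and $\sqrt k\,(b-a)\to h>0$, then the maximin power tends to $\Phi(h/\sigma(\gamma)-z_\alpha)$.
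\end{theorem}

We next remove the choice of $k$. By (\ref{ville}), the rule ``reject if $M_k\ge1/\alpha$'' may be applied at any rank, however it was selected. The following theorem determines the cost of this freedom. Put $\epsilon_k=\sqrt{2\log\log k/k}$.

\begin{theorem}\label{th3}
Fix $b\in\R$, and define $\pi$ by $\pi([b-d,b))=1/\log\log(e^e+1/d)$ for $d>0$.

(i) If $\lambda>\sigma(b)$, then, as $k\to\infty$,
\[
P\big(M_k\le1/\alpha\text{ and $G$ has index at most }b-\lambda\epsilon_k\text{ on }J_k\big)\to0,
\]
uniformly over all $n>k$ and all continuous $G$.

(ii) Let $0<\lambda<\sigma(b)$, and let $B_{k,n}\in\mathcal F_k$ be any rejection events with $P_b(\bigcup_{k<n}B_{k,n})\le\alpha$ for all $n$. Then
\[
\liminf_{k\to\infty}\ \inf_{n>k}P_{b-\lambda\epsilon_k}(B_{k,n})\le\alpha .
\]

(iii) If $G\in D(\gamma)$ is continuous and $\gamma<b$, then $P(\max_{k\le K_n}M_k\ge1/\alpha)\to1$ for every sequence $K_n<n$ tending to infinity.
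\end{theorem}

Finally we construct confidence limits. Let $\hat\gamma_k$ be the median of the probability density on $\R$ proportional to $m_k(c)/(1+c^2)$. Let $Q_k^-(c)$ and $Q_k^+(c)$ be the quantiles of orders $\alpha/2$ and $1-\alpha/2$ of $\hat\gamma_k$ under $P_c$. They do not depend on $n$. Put
\[
L_k=\inf\{c:Q_k^+(c)\ge\hat\gamma_k\},\qquad U_k=\sup\{c:Q_k^-(c)\le\hat\gamma_k\}.
\]

\begin{theorem}\label{th4}
Let $G$ be smooth, and let $\underline\gamma_k$ and $\overline\gamma_k$ be the infimum and the supremum of $\gamma_G$ on $[Y_{n-k,n},y_0)$.

(i) For all $2\le k<n$, we have $P(L_k>\overline\gamma_k)\le\alpha/2$ and $P(U_k<\underline\gamma_k)\le\alpha/2$.

(ii) Suppose that $\gamma_G(y)\to\gamma\in\R$ as $y\uparrow y_0$, and let $k\to\infty$, $k/n\to0$. Then, in probability, $\hat\gamma_k\to\gamma$, and both $\sqrt k\,(U_k-\hat\gamma_k)$ and $\sqrt k\,(\hat\gamma_k-L_k)$ tend to $z_{\alpha/2}\,\sigma(\gamma)$. If moreover $\sqrt k\,(\overline\gamma_k-\underline\gamma_k)\to0$ in probability, then $\sqrt k\,(\hat\gamma_k-\gamma)\to_d N(0,\sigma^2(\gamma))$.
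\end{theorem}

The finite sample statements need only Section \ref{sec2}. The asymptotic ones are reduced by comparison to the following facts about the pure model, which are proved in the Appendix.

\begin{proposition}\label{prop}
Let $k\to\infty$ and $a,b\to\gamma\in\R$, with no restriction on the sign of $a-b$. Put $h=\sqrt k\,(a-b)/\sigma(\gamma)$ and $R=m_k(a)/m_k(b)$. Under $P_b$ the following hold.

(a) If $h$ is bounded, then $R$ is uniformly integrable and $\log R=hZ_k-h^2/2+o_P(1)$, where $Z_k\to_dN(0,1)$ does not depend on $a$.

(b) If $|h|\to\infty$ and $|h|\le\log k$, then $\log R=-(1+o_P(1))\,h^2/2$.

(c) $\sqrt k\,(\hat\gamma_k-b)\to_dN(0,\sigma^2(\gamma))$.
\end{proposition}

\pf{Proof of Theorem \ref{th2}}
The test $\psi^*$ is a nondecreasing function of $M_k$, so it is antitonic. By Lemma \ref{lem1}(c), we have $\psi^*(x)\le\psi^*(x^{[b]})$ on the first event in (i), and $\psi^*(x)\ge\psi^*(x^{[a]})$ on the second. This proves both inequalities. Equality holds in the corresponding pure models, and (i) follows.

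For (ii) we use the averaging argument of Hunt and Stein (see Lehmann and Romano, 2005, Section 8.5). For $y\in\R^{k+1}$ put
\[
\psi_N(y)=\frac1{Ne^{2N}}\int_0^N\!\!\int_0^{e^{2N}}\psi(e^sy+c\mathbf 1)\,dc\,ds .
\]
The classes $\mathcal G^\pm$ are invariant under increasing affine maps. Hence $\E_b\psi_N\le\alpha$ and $\E_a\psi_N\ge\beta(\psi,a)$. For $r>0$ and $d\in\R$,
\[
|\psi_N(ry+d\mathbf 1)-\psi_N(y)|\le|d|e^{-N}+|\log r|/N .
\]
Let $\psi_N'$ be $\psi_N$ evaluated at $(1,x_2/x_1,\dots,x_k/x_1,0)$. It is $\mathcal F_k$-measurable, and $\psi_N'-\psi_N\to0$ pointwise as $N\to\infty$. If $t>0$ is the critical constant of $\psi^*$, then $(\psi^*-\psi_N')(M_k-t)\ge0$. Taking $P_b$-expectations and using Lemma \ref{lem1}(b), we obtain
\[
\int\E_a\psi_N'\,\pi(da)\le\int\E_a\psi^*\,\pi(da)+t\,(\E_b\psi_N'-\alpha).
\]
Letting $N\to\infty$ proves (ii).

In (iii), put $s=h/\sigma(\gamma)$. By Proposition \ref{prop}(a), $\log(m_k(a)/m_k(b))$ is asymptotically $N(-s^2/2,s^2)$ under $P_b$. By Le Cam's third lemma it is asymptotically $N(s^2/2,s^2)$ under $P_a$. The power thus tends to $\Phi(s-z_\alpha)$.
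\eop

\pf{Proof of Theorem \ref{th3}}
Write $\sigma=\sigma(b)$ and $a_k=b-\lambda\epsilon_k$.

(i) Since $M_k$ is antitonic, the probability is at most $P_{a_k}(M_k\le1/\alpha)$, which depends on neither $n$ nor $G$. Choose $\lambda'\in(\sigma,\lambda)$ and $1<r<(\lambda'/\sigma)^2$. The interval $A_k=[a_k,b-\lambda'\epsilon_k]$ has mass $\pi(A_k)=(\log k)^{-1+o(1)}$. For $a\in A_k$, Theorem \ref{th1} and the relation $x^{[a_k]}\preceq x^{[a]}$ give
\[
P_{a_k}\Big(\frac{m_k(a)}{m_k(b)}\le(\log k)^r\Big)\le P_a\Big(\frac{m_k(a)}{m_k(b)}\le(\log k)^r\Big).
\]
We have $k(b-a)^2/(2\sigma^2)\ge(\lambda'/\sigma)^2\log\log k$. So Proposition \ref{prop}(b), with $a$ and $b$ exchanged, shows that the right side tends to $0$ uniformly on $A_k$. By Fubini's theorem and Markov's inequality, with $P_{a_k}$-probability tending to one, the ratio exceeds $(\log k)^r$ on at least half of the $\pi$-mass of $A_k$. On this event $M_k\ge\frac12\pi(A_k)(\log k)^r\to\infty$.

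(ii) Suppose that the lower limit exceeds $\alpha+3\eta$ for some $\eta>0$. Put $k_i=i!$ and $c_i=a_{k_i}$. For $n>k_i$, let $C_i=\bigcup_{k\le k_i}B_{k,n}\in\mathcal F_{k_i}$. We have $\log\log k_i\sim\log i$, and hence $k_{i-1}(b-c_i)^2\to0$. By Proposition \ref{prop}(a), the total variation distance between $P_{c_i}$ and $P_b$ on $\mathcal F_{k_{i-1}}$ tends to $0$. Since $P_b(C_{i-1})\le\alpha$, there is $i_0$ such that
\[
P_{c_i}(C_i\setminus C_{i-1})\ge2\eta\qquad\text{for all }i\ge i_0,\ n>k_i .
\]
By Proposition \ref{prop}(b), under $P_{c_i}$,
\[
\log\big(m_{k_i}(c_i)/m_{k_i}(b)\big)=(\lambda^2/\sigma^2+o_P(1))\log i .
\]
After increasing $i_0$, this likelihood ratio is at most $i$ with probability at least $1-\eta$. A change of measure gives $P_b(C_i\setminus C_{i-1})\ge\eta/i$. These events are disjoint and $\sum1/i=\infty$, which is a contradiction for large $n$.

(iii) For fixed $k$, the law of $x/x_1$ converges as $n\to\infty$ to its law under $P_\gamma$. This follows from the joint convergence of the $k+1$ largest order statistics (de Haan and Ferreira, 2006, Theorem 2.1.1). By Lemma \ref{lem1}(a) and Fatou's lemma, $M_k$ is lower semicontinuous on $\mathcal C_k$. Hence $\liminf_nP(M_k>1/\alpha)\ge P_\gamma(M_k>1/\alpha)$. By (i), the right side tends to $1$ as $k\to\infty$.
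\eop

\pf{Proof of Theorem \ref{th4}}
If $x\preceq y$, Theorem \ref{th1} says that $m_k(c;y)/m_k(c;x)$ is nondecreasing in $c$. The densities defining $\hat\gamma_k(x)$ and $\hat\gamma_k(y)$ thus have a monotone ratio, and $\hat\gamma_k$ is isotonic. It follows that $Q_k^\pm$ are nondecreasing, and that
\begin{equation}\label{sand}
\hat\gamma_k(x^{[a]})\le\hat\gamma_k(x)\ \text{ if }a\le\underline\gamma_k,\qquad
\hat\gamma_k(x)\le\hat\gamma_k(x^{[b]})\ \text{ if }b\ge\overline\gamma_k .
\end{equation}
Condition on $Y_{n-k,n}$. This fixes $b=\overline\gamma_k$, which we may assume finite, and does not change the law of $(e_j)$. By (\ref{sand}), with conditional probability at least $1-\alpha/2$ we have $\hat\gamma_k\le Q_k^+(b)$, and then $L_k\le b$. The bound for $U_k$ is symmetric. This proves (i).

In (ii), there are numbers $\delta_n\to0$ such that $\gamma-\delta_n\le\underline\gamma_k\le\overline\gamma_k\le\gamma+\delta_n$ with probability tending to one. Under the additional hypothesis we may take $\delta_n=o(k^{-1/2})$, because $\underline\gamma_k\le\gamma\le\overline\gamma_k$. Consistency and asymptotic normality now follow from (\ref{sand}) and Proposition \ref{prop}(c). The latter also gives
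\[
Q_k^\pm(c)=c\pm(z_{\alpha/2}\,\sigma(\gamma)+o(1))k^{-1/2}\qquad\text{as }k\to\infty,\ c\to\gamma .
\]
Since $Q_k^\pm$ are nondecreasing, inversion yields the claims on $L_k$ and $U_k$.
\eop

\noindent\textbf{Remark.} These limits are efficient in the following sense. Rejecting when $U_k<b$ is a test of level $\alpha/2$. For $b=\gamma+h/\sqrt k$, its power under $P_\gamma$ tends to $\Phi(h/\sigma(\gamma)-z_{\alpha/2})$, which is the maximin value in Theorem \ref{th2}(iii).

\section{Application to extreme value theory}\label{sec4}

\subsection{Results in the Weibull case}

Take $b=0$. The null hypothesis says that the hazard rate of $G$ is nonincreasing over the observations used. The test of Theorem \ref{th3} requires no endpoint, no scale and no prior choice of $k$. It is consistent against every continuous law in the Weibull domain, with no second order condition, and its detection boundary is $\sqrt{2\log\log k/k}$.

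The effect of a perturbation can be read from the Karamata representation. Suppose that $G$ is smooth, $\gamma<0$ and
\[
y_0-G^{-1}(1-u)=Cu^{|\gamma|}\exp\int_u^1\delta(t)\,\frac{dt}t .
\]
Differentiating twice with respect to $-\log u$ gives
\begin{equation}\label{kar}
\gamma_G\big(G^{-1}(1-u)\big)-\gamma=\delta(u)+\frac{u\delta'(u)}{|\gamma|-\delta(u)} .
\end{equation}
If (\ref{kar}) stays between $d_1$ and $d_2$ over $J_k$, then every isotonic statistic lies between its values on two coupled pure samples of indices $\gamma+d_1$ and $\gamma+d_2$. There is no remainder term.

\subsection{Critical points}

The critical point of $\psi^*$ depends only on $k$, $b$, $\pi$ and $\alpha$, and can be simulated from $k$ exponential variables. The value $1/\alpha$ is always valid and needs no simulation.

For the index $-1$, which is the one in the experiments of Fall et al.\ (2013), everything is explicit. Let $f_1(j)=j$ and
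\[
T_k^*=\frac{T_n(f_1)}{Y_{n,n}-Y_{n-k,n}} .
\]
Up to a shift of one rank in the denominator, this is their statistic with the endpoint replaced by the maximum, taken at the weight $f_1$. It is also equivalent to the statistic of Neves et al.\ (2006). That replacement turns out to be exactly optimal.

\begin{corollary}\label{cor2}
Let $2\le k<n$ and $1<t<k$. The test that rejects when $T_k^*\ge t$ is maximin for $\mathcal G^+(0)$ against $\mathcal G^-(-1)$. Its size and guaranteed power are respectively
\[
\sum_{j=0}^k(-1)^j\binom kj\Big(1-\frac jt\Big)_+^{k-1}
\quad\text{and}\quad P(1+\xi_1+\dots+\xi_{k-1}\ge t),
\]
where the $\xi_i$ are iid uniform on $(0,1)$. Moreover, for every $G\in\mathcal G^+(0)$,
\[
P\big(\exists\,k<n:\ (T_k^*)^k\ge k!/\alpha\big)\le\alpha .
\]
\end{corollary}

\pf{Proof}
We have $T_n(f_1)=\sum x_j$, $m_k(0)=(k-1)!\,(\sum x_j)^{-k}$ and $m_k(-1)=x_1^{-k}/k$. Hence $m_k(-1)/m_k(0)=(T_k^*)^k/k!$, and Theorem \ref{th2} and Corollary \ref{cor1} apply. Under $P_0$, the variable $1/T_k^*$ is the ratio of the maximum to the sum of $k$ iid exponentials, and the size is the formula of Fisher (1929). Under $P_{-1}$, the $x_j/x_1$ with $j\ge2$ are the order statistics of $k-1$ uniforms.
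\eop

\subsection{Statistical tests}

The perturbed models of Fall et al.\ are $G^{-1}(1-u)=1-u^{|\gamma|}(1+u^q)$, with $\gamma<0$ and $q>0$. The right side is an increasing concave function of $-u^{|\gamma|}$, so all these laws belong to $\mathcal G^-(\gamma)$. For every $q$, $n$ and $k$, our test of $\mathcal G^+(0)$ is therefore at least as powerful against them as against the pure model. The mirror test of the null hypothesis $\mathcal G^-(\gamma)$ rejects each of them with probability at most $\alpha$.

\section{Remarks and Discussion}\label{sec5}

Theorem \ref{th1} also covers the maximum likelihood method. For $\gamma>-1$, replace $m_k(\gamma)$ by the profile likelihood $\max_s s^k\prod g_\gamma(sx_j)$. The log-likelihood is strictly concave in $\log s$. At its maximizer $\hat s$, the number $\hat\theta=\gamma\hat s$ solves
\[
\frac1k\sum_{j=1}^k\frac{\theta x_j}{1+\theta x_j}=\frac{\gamma}{1+\gamma},
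\]
so it increases with $\gamma$. By the envelope theorem, (\ref{ratio}) becomes $\Sigma_r(\gamma)=kq_r(\hat\theta)/q_1(\hat\theta)$, and the rest of the proof is unchanged. Hence the largest maximum likelihood estimator of $\gamma$ over any compact subinterval of $(-1,\infty)$ is isotonic, and it satisfies (\ref{sand}).

Our finite sample guarantees concern the local index rather than its limit. Some restriction of this kind is unavoidable. By changing the tail beyond a high quantile, any law can be approximated in total variation by laws from any prescribed domain of attraction. A test of level $\alpha$ on a whole domain therefore has power at most $\alpha$. If it is known that $|\gamma_G-\gamma|\le d$ above the threshold, then $[L_k-d,U_k+d]$ covers $\gamma$ itself with probability at least $1-\alpha$. Note also that Theorem \ref{th4} is stated for a prescribed $k$, whereas (\ref{ville}) allows any choice of $k$ for a prescribed $b$.

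We have not used the limit variable of Fall et al.\ (2013). For $f(j)=j^\tau$, their argument bounds the $L^2$ norm of the centred sum by a multiple of $k^{-|\gamma|}\sum_{j\le k}j^{\tau+|\gamma|-3/2}$. This tends to $0$ when $\tau<1/2$, so that limit is degenerate, and their simulated distributions should be read as laws at finite $k$.

\section{Appendix}\label{sec6}

We prove Proposition \ref{prop}. The method is to place the invariant experiment between a richer one, in which the scale is known, and a poorer one, given by finitely many sample quantiles. This treats the irregular range $\gamma\le-1/2$ together with the regular range. Throughout, $k\to\infty$, $a,b\to\gamma$ and $\sigma=\sigma(\gamma)$.

\subsection{A subfamily with known scale}

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2((0,\infty),e^{-t}dt)$. If $\phi$ is absolutely continuous, $\phi(0)=0$ and $\phi'(E)$ is integrable, then
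\begin{equation}\label{ibp}
\E\phi'(E)=\E\phi(E).
\end{equation}
For $v(t)=O(e^{\kappa t})$ with $\kappa<1/2$, put $Av(t)=\int_0^tv(s)ds-v(t)$. Applying (\ref{ibp}) to $\int_0^tv$ and to its square gives
\begin{equation}\label{iso}
\E\,Av(E)=0,\qquad \E\,(Av(E))^2=\|v\|^2 .
\end{equation}
We shall also use the identities
\begin{equation}\label{Vid}
\frac{V_c(t)}{V_c'(t)}=V_{-c}(t),\qquad \frac{\partial_cV_c(t)}{V_c'(t)}=\int_0^tV_{-c}(s)\,ds .
\end{equation}

For $c$ near $\gamma$, let $\rho_c=1/(1+c)$ if $\gamma>-1/2$, and $\rho_c=-c$ if $\gamma\le-1/2$. Put
\[
w_c(t)=V_{-c}(t)+(\partial_c\log\rho_c)\,e^{-ct},\qquad W_c(t)=\int_0^tw_c(s)\,ds .
\]
If $\gamma\le-1/2$, then $w_c\equiv1/c$. If $\gamma>-1/2$, then
\[
\|e^{-\gamma t}\|^2=\frac1{1+2\gamma},\qquad
\langle V_{-\gamma},e^{-\gamma t}\rangle=\frac12\|V_{-\gamma}\|^2=\frac1{(1+\gamma)(1+2\gamma)},
\]
so that $w_\gamma$ is orthogonal to $e^{-\gamma t}$. In both cases $\|w_\gamma\|=1/\sigma$.

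Since only scale invariant statistics matter, we realize $x$ under $P_b$ as the decreasing rearrangement of $\rho_bV_b(E_1),\dots,\rho_bV_b(E_k)$, with iid unit exponentials $E_j$. Put
\[
Z_k=\sigma k^{-1/2}\sum_{j=1}^kAw_\gamma(E_j).
\]
By (\ref{iso}), $Z_k\to_dN(0,1)$. Let $\Lambda$ be the product, over the sample, of the ratio of the density of $\rho_aV_a(E)$ to that of $\rho_bV_b(E)$.

\begin{lemma}\label{lem2}
If $|h|\le\log k$, then $\log\Lambda=hZ_k-h^2/2+o_P(1+h^2)$.
\end{lemma}

\pf{Proof}
Choose $\kappa\in(0,1/2)$ such that $w_c$, $W_c$ and their first derivatives in $c$ and $t$ are $O(e^{\kappa t})$, uniformly for $c$ near $\gamma$. Define $s=s(c,t)$ by $\rho_cV_c(s)=\rho_bV_b(t)$. By (\ref{Vid}), this is equivalent to
\[
\partial_cs=-W_c(s),\qquad s(b,t)=t .
\]
Fix $r>1$ with $r\kappa<1/2$. With probability tending to one, all $E_j$ are at most $r\log k$. For $t\le r\log k$ we have $|a-b|e^{\kappa t}\to0$ uniformly. Hence the solution exists for $c$ between $b$ and $a$, and $s-t\to0$ uniformly.

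For the parameter $c$, the logarithm of the density ratio at $\rho_bV_b(t)$ is $\ell(c,t)=t-s+\log\partial_ts$. Therefore
\[
\partial_c\ell=Aw_c(s),\qquad \partial_c^2\ell=B_c(s),\qquad\text{where }B_c=A(\partial_cw_c)-W_c\,(Aw_c)' .
\]
The function $B_c(t)$ is jointly continuous and is $O(e^{2\kappa t})$. By (\ref{iso}), and by (\ref{ibp}) applied to $W_\gamma Aw_\gamma$, we have $\E B_\gamma(E)=-\|w_\gamma\|^2=-\sigma^{-2}$. Taylor's formula gives, for some $c$ between $b$ and $a$,
\[
\log\Lambda=(a-b)\sum_jAw_b(E_j)+\frac{(a-b)^2}2\sum_jB_c\big(s(c,E_j)\big).
\]
The first sum is $\sqrt k\,(Z_k/\sigma+o_P(1))$, by (\ref{iso}) and $\|w_b-w_\gamma\|\to0$. The second is $k(-\sigma^{-2}+o_P(1))$, by the law of large numbers and dominated convergence.
\eop

\subsection{Approximation by invariant statistics}

The next lemma uses functional Hill statistics of the excesses, with step weights. They are generalized Pickands statistics in the spirit of Segers (2005).

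\begin{lemma}\label{lem3}
Let $0<\eta<1$. There are a scale invariant statistic $T$ and a $C^1$ function $\mu$, not depending on $k$, with $\mu'(\gamma)=1$, such that $N=\sqrt k\,(T-\mu(b))/\sigma$ has the following properties under $P_b$.

(a) $N=Z_k'+o_P(1)$, where $\E(Z_k'-Z_k)^2\le\eta^2$.

(b) If $y\to\infty$ and $y=o(\sqrt k)$, then
\[
P_b(|N|\ge y)\le\exp\Big(-\frac{(1+o(1))\,y^2}{2(1+\eta)^2}\Big).
\]
\end{lemma}

\pf{Proof}
The finite sums $v(t)=e^t\sum_id_iI\{t<t_i\}$, with $t_i>0$, form a dense subspace of $L^2(e^{-t}dt)$. On it, consider the linear form
\[
v\mapsto\langle v,e^{-\gamma t}\rangle=\sum_id_iV_{-\gamma}(t_i).
\]
If $\gamma>-1/2$, its kernel is dense in the orthogonal complement of $e^{-\gamma t}$, which contains $w_\gamma$. If $\gamma\le-1/2$, the form is unbounded because $e^{-\gamma t}\notin L^2$, so its kernel is dense in $L^2$. In both cases we can choose $v$ with
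\[
\langle v,e^{-\gamma t}\rangle=0,\qquad\langle v,w_\gamma\rangle=1,\qquad\|v/\sigma-\sigma w_\gamma\|\le\eta .
\]
With $j_i=\lceil ke^{-t_i}\rceil$, put
\[
T=\sum_id_iV_{-\gamma}(t_i)\log x_{j_i},\qquad \mu(c)=\sum_id_iV_{-\gamma}(t_i)\log V_c(t_i).
\]
The coefficients sum to zero, so $T$ is scale invariant. By (\ref{Vid}), $\mu'(\gamma)=\langle v,V_{-\gamma}\rangle=\langle v,w_\gamma\rangle=1$. Let $(e_j)$ be the decreasing rearrangement of $(E_j)$, and let $\Delta=\max_i|e_{j_i}-t_i|$. As $b\to\gamma$ and $\Delta\to0$,
\begin{equation}\label{lin}
T-\mu(b)=\sum_id_i(e_{j_i}-t_i)+o(\Delta).
\end{equation}
The linear expansion of sample quantiles (van der Vaart, 1998, Corollary 21.5) reads
\[
e_{j_i}-t_i=\frac1k\sum_l\big(e^{t_i}I\{E_l\ge t_i\}-1\big)+o_P(k^{-1/2}).
\]
Moreover $\sum_id_i(e^{t_i}I\{t\ge t_i\}-1)=Av(t)$. So (a) holds with $Z_k'=\sigma^{-1}k^{-1/2}\sum_lAv(E_l)$, by (\ref{iso}).

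For (b), use the representation $e_j=\sum_{l=j}^kE_l'/l$, with iid unit exponentials $E'_l$. Each fixed linear combination of the $e_{j_i}-t_i$ has the form $\sum_l\omega_l(E_l'-1)+O(1/k)$, with $\max|\omega_l|=O(1/k)$. Bernstein's inequality gives
\begin{equation}\label{bern}
P\Big(\Big|\sum_l\omega_l(E_l'-1)\Big|\ge u\Big)\le2\exp\Big(-\frac{u^2}{2\sum\omega_l^2+2u\max|\omega_l|}\Big).
\end{equation}
For a large constant $K$, this shows that $P(\Delta>Ky/\sqrt k)\le e^{-y^2}$ eventually. Outside that event, the remainder in (\ref{lin}) is $o(y/\sqrt k)$. For the main term in (\ref{lin}), a Riemann sum gives $k\sum\omega_l^2\to\|v\|^2\le\sigma^2(1+\eta)^2$. Then (\ref{bern}) yields (b).
\eop

\subsection{Proof of Proposition \ref{prop}}

A sample from $\rho_aV_a(E)$ induces the law $P_a$ on $\mathcal F_k$, and $\Lambda$ is the density of the absolutely continuous part of its law. Lemma \ref{lem1}(b) therefore gives
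\begin{equation}\label{cond}
\E_b(\Lambda\mid\mathcal F_k)\le R,\qquad \E_bR=1 .
\end{equation}

(a) We may assume that $h$ converges. By Lemma \ref{lem2}, $\Lambda$ converges in law to a variable of mean one, while $\E_b\Lambda\le1$. Thus $\Lambda$ is uniformly integrable and $\E_b\Lambda\to1$. By (\ref{cond}), for every integrable $\mathcal F_k$-measurable $\Lambda'$,
\[
\E_b|R-\Lambda|\le1-\E_b\Lambda+2\,\E_b|\Lambda-\Lambda'| .
\]
Take $\Lambda'=\min(K,e^{hN-h^2/2})$, with $N$ from Lemma \ref{lem3}. The map $u\mapsto\min(K,e^u)$ is bounded and $K$-Lipschitz, so
\[
\E_b|\Lambda-\Lambda'|\le\E_b(\Lambda-K)_++K|h|\eta+o(1).
\]
Let $k\to\infty$, then $\eta\to0$, then $K\to\infty$. We obtain $\E_b|R-\Lambda|\to0$, which proves (a).

(b) By (\ref{cond}), $\E_b(\Lambda/R)\le1$. Markov's inequality and Lemma \ref{lem2} give $\log R\ge-(1+o_P(1))h^2/2$.

For the opposite bound, let $\Omega=\{|N|\le\eta|h|\}$. This event is in $\mathcal F_k$, and $P_b(\Omega)\to1$. On $\Omega$ we have $\sqrt k\,|T-\mu(a)|/\sigma\ge(1-\eta-o(1))|h|$. Lemma \ref{lem3}(b), applied under $P_a$, yields
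\[
\E_b(R\,I_\Omega)=P_a(\Omega)\le\exp\Big(-(1+o(1))\Big(\frac{1-\eta}{1+\eta}\Big)^2\frac{h^2}2\Big).
\]
Since $\eta$ is arbitrary, Markov's inequality completes the proof of (b).

(c) We follow Le Cam's proof of the Bernstein--von Mises theorem. Write $c(h)=b+\sigma h/\sqrt k$ and $R(h)=m_k(c(h))/m_k(b)$. Then $\sqrt k\,(\hat\gamma_k-b)/\sigma$ is the median of the density proportional to
\[
p(h)=R(h)\,\frac{1+\gamma^2}{1+c(h)^2}.
\]
By (a), for fixed $h$ and $K$,
\[
\E_b\big[|R(h)-e^{hZ_k-h^2/2}|\,I\{|Z_k|\le K\}\big]\to0 .
\]
This expectation is at most $1+e^{K^2/2}$. By dominated convergence and the tightness of $Z_k$, for every $K'$,
\begin{equation}\label{loc}
\int_{|h|\le K'}\big|p(h)-e^{hZ_k-h^2/2}\big|\,dh\to0\quad\text{in probability}.
\end{equation}

To control large $h$, let $T_0=\log(x_{\lceil k/4\rceil}/x_{\lceil k/2\rceil})$ and $\mu_0(c)=\log(1+2^c)$. By (\ref{bern}), there is a constant $C$ such that
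\[
P_c(|T_0-\mu_0(c)|\ge u)\le Ce^{-ku^2/C}\qquad(|c-\gamma|\le2,\ 0<u\le1).
\]
Let $\Omega_0=\{|T_0-\mu_0(b)|\le K/\sqrt k\}$. Its $P_b$-probability is close to one when $K$ is large. Since $\mu_0'>0$, after enlarging $C$ we have $P_{c(h)}(\Omega_0)\le Ce^{-h^2/C}$ whenever $|c(h)-b|\le1$ and $|h|\ge K'$, provided that $K'$ is large compared with $K$.

The statistic $T_0$ is isotonic, so its law increases stochastically with the index. The one-sided bounds at $c=b\pm1$ therefore give $P_c(\Omega_0)\le Ce^{-k/C}$ for all $|c-b|>1$. Since $\E_b(R(h)I_{\Omega_0})=P_{c(h)}(\Omega_0)$, we obtain, for a constant $C'$,
\[
\E_b\Big[I_{\Omega_0}\int_{|h|>K'}p(h)\,dh\Big]\le C'\int_{|h|>K'}e^{-h^2/C}dh+C'\sqrt k\,e^{-k/C}.
\]
The right side is arbitrarily small for large $K'$ and $k$. Together with (\ref{loc}), this shows that the total variation distance between the normalized density $p$ and the $N(Z_k,1)$ density tends to $0$ in probability. Its median is thus $Z_k+o_P(1)$, which proves (c).
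\eop

\end{document}
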